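\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Mc}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Lower bounds for meta-elliptical copula generators\\ under nearly singular correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generator of a meta-elliptical copula is a function of one variable. We show that the univariate rate $n^{-2\beta/(2\beta+1)}$ is nevertheless out of reach when the margins are unknown and the correlation matrix is close enough to singular. We work with generators of Sobolev smoothness $\beta\ge1$ that are Gaussian outside a fixed ball, and we bound the minimax quadratic risk from below for every dimension $d$ and every positive definite correlation matrix. If $\sigma^2$ is the smallest eigenvalue, the univariate rate fails whenever $\sigma=o(n^{-(2\beta-1)/(2\beta+1)})$. For known equicorrelation $1-\sigma^2$, with $\beta\ge d-1$ and $\sigma\le n^{-(2\beta-1)/(2\beta+1)}$, a rank-based estimator matches our lower bounds. The risk is then of exact order $\min(1,N^{-2\beta/(2\beta+d)})$, where $N=n(n\sigma)^{(d-1)/2}$ if $n\sigma\ge1$ and $N=n^2\sigma$ otherwise.
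\end{abstract}

\section{Introduction}

Let $\xi$ be a random vector in $\R^d$, $d\ge2$, with a density of the form $p(\xi)=g(|\xi|^2)$, and let $\Sigma$ be a positive definite correlation matrix. The vector $X=\Sigma^{1/2}\xi$ is elliptical with generator $g$. Its components share a density $f$ and a cdf $F$. Its copula is the meta-elliptical copula $\mathcal{ME}_d(\Sigma,g)$ of \cite{FFK}. We observe $n$ independent vectors with this copula and with unknown continuous margins $F_1,\dots,F_d$, and we want to estimate $g$.

Several estimators of $g$ are available when $X$ itself is observed \cite{BL,Lieb,SW}. The rates of the kernel estimators do not depend on $d$, see \cite{RD}, and this is a main attraction of the model. The copula problem was taken up by Derumigny and Fermanian \cite{DF}. They proved, under regularity conditions, that the copula determines $g$ once $f(0)$ is fixed, and they proposed several estimators, including an iterative one. A Bayesian estimator was given later in \cite{Liang}. In the simulations of \cite[Section 4.3]{DF}, the error of the iterative estimator grows as $\Sigma$ approaches a singular matrix, which the authors attribute to the estimation of $\Sigma$. Ryan and Derumigny \cite[Section 5]{RD} also single out this boundary case, and leave the influence of the correlations for future research.

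It is natural to ask whether a better estimator, or the knowledge of $\Sigma$, would remove the difficulty. We prove that neither does. For generators of smoothness $\beta\ge1$, if $\sigma^2$ is the smallest eigenvalue of $\Sigma$, every estimator has a worst-case quadratic risk of order at least
\begin{equation}\label{eq:intro}
\big(n\sqrt{1+n\sigma}\big)^{-2\beta/(2\beta+2)}.
\end{equation}
Theorem~\ref{thm:lower} gives a more general bound, which takes up to $\beta$ approximate linear relations into account. Each of them adds one to the denominator of the exponent. Theorem~\ref{thm:rate} gives the exact minimax rate for generators with a fixed Gaussian tail and known equicorrelation $1-\sigma^2$, when $\beta\ge d-1$ and $\sigma\le n^{-(2\beta-1)/(2\beta+1)}$. Its exponent $2\beta/(2\beta+d)$ is that of an unrestricted density in $d$ variables.

Here is the mechanism, informally. Suppose that $X_l$ is determined by the other components up to an error of size $\tau$, with $n\tau\ge1$. A window of length $\tau$ contains about $n\tau$ values of $X_l$, so ranks locate a point in this window with relative error $(n\tau)^{-1/2}$. In the corresponding direction, oscillations of $p$ with frequency above $\sqrt{n\tau}$ are hidden. A radial oscillation of wavelength $h$ has its Fourier transform spread over a sphere of radius $1/h$. With $r$ such directions, only a fraction $(h\sqrt{n\tau})^r$ of this sphere remains visible.

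For a fixed copula, replacing the margins by ranks is usually harmless: see \cite{GCP} for kernel estimators of copula densities, and \cite{HNW,SAW} for information bounds in Gaussian copula models. The closest negative result that we know is due to Singh and P\'oczos \cite{SP}. They show that, for fixed $n$, rank-based estimators of the mutual information of a Gaussian copula have unbounded risk as the correlation tends to one. If $\Sigma$ is exactly singular, only a projection of $\xi$ matters, and one meets an Abel-type inverse problem, similar to those studied in \cite{JS}. Our results concern the range between these fixed and degenerate cases. We know of no earlier minimax lower bound that reflects the effect of $\Sigma$ on the estimation of $g$.

Section~\ref{sec:lower} contains the lower bounds. They rest on a finite-sample inequality for the derivatives of the H\'ajek projection of an arbitrary rank statistic. Section~\ref{sec:upper} constructs the estimator. Two auxiliary lemmas are proved in the appendix.

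\section{Lower bounds for density generators}\label{sec:lower}

Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $\phi$ and $\Phi$ be the univariate standard Gaussian density and cdf. Fix $\beta\ge1$ and $L>0$.

\begin{cond}\label{cond}
The function $p(\xi)=g(|\xi|^2)$ is a probability density with $f(0)=\phi(0)$. It satisfies $p\ge\gamma/2$, and $p(\xi)=\gamma(\xi)$ for $|\xi|\ge2$. The Lipschitz constant of $p-\gamma$ and its norm in the Sobolev space $H^\beta(\R^d)$ are at most $L$.
\end{cond}

Let $\Gc$ be the set of such generators, which we identify with the densities $p$. The constraint on $f(0)$ is the normalization of \cite{DF}. The minimax risk is
\[
\Rc_n(\Sigma)=\inf_{\hat g}\ \sup_{g\in\Gc}\ \sup_{F_1,\dots,F_d}E\int_{\R^d}\big\{\hat g(|\xi|^2)-g(|\xi|^2)\big\}^2d\xi .
\]
Here $\hat g$ ranges over all estimators. They need not be rank-based, and they may use $\Sigma$. Lower bounds for $\Gc$ apply to every larger class.

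We write $\|\cdot\|$ for Lebesgue $L^2$ norms. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $(d,\beta,L)$. Condition~\ref{cond} gives
\begin{equation}\label{eq:env}
p\asymp\gamma,\qquad |\nabla p(\xi)|\lesssim(1+|\xi|)\gamma(\xi),
\end{equation}
and the analogous bounds for all marginal densities of $p$. We set $\Fc u(\omega)=\int e^{i\omega\cdot\xi}u(\xi)\,d\xi$. The uniform law on the unit sphere has characteristic function $\Omega(|\omega|)$, where
\begin{equation}\label{eq:bessel}
|\Omega^{(j)}(t)|\le C_j(1+|t|)^{-(d-1)/2},\qquad j\ge0;
\end{equation}
see \cite[Chapter VIII]{Stein}.

\begin{rem}
If $X_1,\dots,X_n$ were observed, then so would be $\xi_i=\Sigma^{-1/2}X_i$. The estimator of $p$ with Fourier transform $n^{-1}\sum_i\Omega(|\omega||\xi_i|)\one(|\omega|\le1/h)$ has risk $\lesssim(nh)^{-1}+h^{2\beta}$, by \eqref{eq:bessel}. Thus the benchmark is $n^{-2\beta/(2\beta+1)}$, for all $d$ and $\Sigma$.
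\end{rem}

Put $\tau_l=\{(\Sigma^{-1})_{ll}\}^{-1/2}$, so that $\tau_l^{-2}$ is the variance inflation factor of the $l$-th component. For $J\subset\{1,\dots,d\}$, define
\[
D_J=\det\big[\tau_j\tau_l(\Sigma^{-1})_{jl}\big]_{j,l\in J}\in(0,1],\qquad
N_J=n\,D_J^{-1/2}\prod_{l\in J}(1+n\tau_l)^{1/2},
\]
with $N_\emptyset=n$.

\begin{thm}\label{thm:lower}
For every $n$, every positive definite correlation matrix $\Sigma$ and every $J$ with $|J|\le\beta$,
\[
\Rc_n(\Sigma)\ge c\,N_J^{-2\beta/(2\beta+1+|J|)}.
\]
The same bound holds for the loss $\int_1^4(\hat g-g)^2$.
\end{thm}

If $\sigma^2$ is the smallest eigenvalue of $\Sigma$, then $\operatorname{tr}\Sigma^{-1}\ge\sigma^{-2}$, so $\tau_l\le\sqrt d\,\sigma$ for some $l$. The choice $J=\{l\}$ gives \eqref{eq:intro}. In particular,
\[
n^{2\beta/(2\beta+1)}\Rc_n(\Sigma)\to\infty\quad\text{whenever}\quad\sigma=o\big(n^{-(2\beta-1)/(2\beta+1)}\big).
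\]

\begin{example}
The first design of \cite[Section 4.3]{DF} has $d=3$ and $\Sigma_{13}=\Sigma_{23}=0.2$. If $\Sigma_{12}=-0.92+\epsilon$ with $\epsilon>0$ small, then $\sigma^2\le\epsilon$, although all the correlations stay away from $\pm1$. For $\beta=2$, the rate $n^{-4/5}$ is impossible as soon as $\epsilon=o(n^{-6/5})$. The risk is at least of order $n^{-2/3}$ when $\epsilon\le n^{-2}$.
\end{example}

\begin{example}\label{ex:equi}
For $0<\sigma\le1$, let $\Sigma_\sigma$ have all its off-diagonal entries equal to $\rho=1-\sigma^2$. Then $\Sigma_\sigma^{-1}=\sigma^{-2}(I_d-a\one\one^\top)$ with $0\le a\le1/d$, so $\sigma\le\tau_l\le\sqrt2\sigma$. For $J=\{2,\dots,d\}$, the matrix defining $D_J$ has its eigenvalues in $[1/d,2]$. Hence $N_J\asymp n(1+n\sigma)^{(d-1)/2}$.
\end{example}

\subsection{Smoothness of H\'ajek projections}

Let $(e_l)$ be the canonical basis. The vectors $a_l=\Sigma^{1/2}e_l$ and $v_l=\tau_l\Sigma^{-1/2}e_l$ have length one. They satisfy $X_l=a_l\cdot\xi$ and $a_j\cdot v_l=\tau_l\one(j=l)$, and $D_J$ is the Gram determinant of $(v_l)_{l\in J}$. Write $\partial_A=\prod_{l\in A}(v_l\cdot\nabla)$.

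A rank statistic will mean a real function $G(\xi_1,\dots,\xi_n)$ that is symmetric in its arguments and depends only on the componentwise ranks of the $\Sigma^{1/2}\xi_i$. For independent $\xi_i$ with density $p$, set
\[
m(x)=E\,G(x,\xi_2,\dots,\xi_n)-E\,G .
\]
H\'ajek's projection inequality \cite{Hajek} states that $n\int m^2p\le\Var G$. Rank invariance gives similar bounds for the derivatives of $m$.

\begin{prop}\label{prop:hajek}
Let $1\le r\le d$. Let $p\ge\gamma/2$ be a $C^\infty$ density whose partial derivatives of orders $0,\dots,r$ are bounded by $K(1+|\xi|)^r\gamma(\xi)$. For every rank statistic $G$ and every $A$ with $1\le|A|\le r$,
\[
n\int(\partial_Am)^2p\le C(d,K)\,\min\Big(1,\,n\min_{l\in A}\tau_l\Big)\prod_{l\in A}(1+n\tau_l)\,\Var G .
\]
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:hajek}]
In this proof, constants depend on $(d,K)$. Fix a smooth $\kappa$ supported in $[-1,1]$, with $\kappa(0)=1$. For $x\in\R^d$ and small $t\in\R^A$, let
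\[
\Psi_{x,t}(y)=y+\sum_{l\in A}t_l\,\kappa(z_l)\,v_l,\qquad z_l=a_l\cdot(y-x)/\tau_l .
\]
This diffeomorphism acts on each coordinate $a_l\cdot y$ by an increasing map, so it preserves ranks. It sends $x$ to $x+\sum_lt_lv_l$. The density of $\Psi_{x,t}^{-1}(\xi)$ is $p_{x,t}(y)=p(\Psi_{x,t}(y))\prod_l\{1+t_l\kappa'(z_l)\}$. Therefore
\begin{equation}\label{eq:inv}
m\Big(x+\sum_lt_lv_l\Big)+EG=E\Big[G(x,\xi_2,\dots,\xi_n)\prod_{j\ge2}\frac{p_{x,t}}p(\xi_j)\Big],\qquad
EG=E\Big[G\prod_{j\ge1}\frac{p_{x,t}}p(\xi_j)\Big].
\end{equation}

For nonempty $B\subset A$, let $\ell_B(x,y)$ be the mixed derivative of $p_{x,t}(y)/p(y)$ in $(t_l)_{l\in B}$ at $t=0$. It is $O((1+|y|)^r)$, and it vanishes unless $|z_l|\le1$ for all $l\in B$. Each of these constraints defines a slab of width $2\tau_l$. Hence, uniformly in $x$,
\begin{equation}\label{eq:ell}
E\,\ell_B(x,\xi)=0,\qquad E\,\ell_B(x,\xi)^2\le C\min_{l\in B}\tau_l .
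\end{equation}
For a partition $\pi$ of $A$, let $U_\pi(x)$ be the sum of $\prod_{B\in\pi}\ell_B(x,\xi_{j_B})$ over distinct indices $(j_B)_{B\in\pi}$. Let $U^{(i)}_\pi(x)$ be the same sum with the index $i$ excluded. The Gaussian bounds allow us to differentiate \eqref{eq:inv} under the expectation, which gives
\begin{equation}\label{eq:two}
\partial_Am(x)=E\Big[G(x,\xi_2,\dots,\xi_n)\sum_\pi U_\pi^{(1)}(x)\Big],\qquad E\Big[G\sum_\pi U_\pi(x)\Big]=0 .
\end{equation}

Let $e$ be a bounded function. Put $H_\pi(x,(y_B))=e(x)\prod_{B\in\pi}\ell_B(x,y_B)$ and $\bar H_\pi=\int H_\pi(x,\cdot)p(x)\,dx$. Let $S_\pi$ and $\bar S_\pi$ be the sums of $H_\pi-\bar H_\pi$ and of $\bar H_\pi$ over all tuples of $|\pi|+1$ and of $|\pi|$ distinct observations, respectively. Then
\[
\sum_ie(\xi_i)U_\pi^{(i)}(\xi_i)=S_\pi+(n-|\pi|)\bar S_\pi,\qquad \bar S_\pi=\int e\,U_\pi\,p .
\]
The second identity in \eqref{eq:two} removes the term $n\sum_\pi\bar S_\pi$. By the first identity and the symmetry of $G$,
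\[
n\int e\,(\partial_Am)\,p=E\Big[G\sum_\pi\big(S_\pi-|\pi|\bar S_\pi\big)\Big].
\]
Both kernels are centered in each of their arguments. So $S_\pi$ and $\bar S_\pi$ are centered, and terms with different index sets are orthogonal. With \eqref{eq:ell}, we get
\[
ES_\pi^2+E\bar S_\pi^2\le Cn^{|\pi|+1}EH_\pi^2\le Cn\Big(\int e^2p\Big)\prod_{B\in\pi}\Big(n\min_{l\in B}\tau_l\Big).
\]
The last product is at most $\min(1,n\min_{l\in A}\tau_l)\prod_{l\in A}(1+n\tau_l)$. Apply the Cauchy--Schwarz inequality and take the supremum over $e$ with $\int e^2p\le1$.
\end{proof}

\subsection{Proof of the general bound}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Put $r=|J|$, $M=\lceil N_J^{1/(2\beta+1+r)}\rceil$ and $h=1/M$. Let $\psi$ be the $d$-th derivative of a nonzero smooth function with compact support in $(0,1)$. For a small constant $\varepsilon>0$, define
\[
\delta_j(\xi)=\varepsilon h^\beta\psi\Big(\frac{|\xi|-1}h-(j-1)\Big),\qquad p_\theta=\gamma+\sum_{j=1}^M\theta_j\delta_j,\qquad\theta\in[0,1]^M .
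\]
The $\delta_j$ live on disjoint shells in $\{1\le|\xi|\le2\}$. Since $\psi$ is orthogonal to the polynomials of degree less than $d$, they change neither the total mass nor $f(0)$. The derivatives of order $s$ of $p_\theta-\gamma$ are $O(\varepsilon h^{\beta-s})$, so its $H^\beta$ norm is $O(\varepsilon)$ by interpolation. Thus $p_\theta\in\Gc$ for small $\varepsilon$. Because $r\le\beta$, Proposition~\ref{prop:hajek} applies to $p_\theta$ with $K\lesssim1$.

We first show that
\begin{equation}\label{eq:fdelta}
|\Fc\delta_j(\omega)|^2\lesssim\varepsilon^2h^{2\beta+d+1}(1+h|\omega|)^{-2d}.
\end{equation}
In polar coordinates, $\Fc\delta_j(\omega)$ is a constant times the integral of the profile of $\delta_j$ against $t^{d-1}\Omega(t|\omega|)$. Integrating by parts $d$ times and using \eqref{eq:bessel}, we get $|\Fc\delta_j|\lesssim\varepsilon h^{\beta+d+1}(1+|\omega|)^{(d+1)/2}$. This settles the case $|\omega|\le1/h$. Next, the $d$-th power of the Laplacian applied to $\delta_j$ is radial, is supported in the same shell, and is $O(\varepsilon h^{\beta-2d})$. By \eqref{eq:bessel}, $|\Fc\delta_j|\lesssim\varepsilon h^{\beta+1}(h|\omega|)^{-2d}|\omega|^{-(d-1)/2}$. This settles the case $|\omega|>1/h$.

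Let $T_l=(1+n\tau_l)^{1/2}$ and $P(\omega)=\prod_{l\in J}\{1+(\omega\cdot v_l)^2/T_l^2\}$. The integral of $1/P$ over the span of $(v_l)_{l\in J}$ equals $\pi^rN_J/n$. The integral of $(1+h|\omega|)^{-2d}$ over the orthogonal complement is $O(h^{r-d})$. Hence $\int|\Fc\delta_j|^2/P\lesssim\varepsilon^2h^{2\beta+1+r}N_J/n$. By the Plancherel identity and the Cauchy--Schwarz inequality, every $u$ for which the right-hand side is finite satisfies
\begin{equation}\label{eq:dual}
\Big(\int\delta_ju\Big)^2\lesssim\varepsilon^2h^{2\beta+1+r}\,\frac{N_J}n\sum_{A\subset J}\frac{\|\partial_Au\|^2}{\prod_{l\in A}T_l^2}.
\end{equation}

Let $G$ be a rank statistic with values in $\{0,1\}$, and let $m$ be its projection under $p_\theta$. Fix a smooth $\chi$ that equals one on $\{|\xi|\le2\}$ and vanishes outside $\{|\xi|\le3\}$. By \eqref{eq:env}, H\'ajek's inequality and Proposition~\ref{prop:hajek}, we have $n\|\partial_A(\chi m)\|^2\lesssim\prod_{l\in A}T_l^2$ for all $A\subset J$. Taking $u=\chi m$ in \eqref{eq:dual} yields
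\begin{equation}\label{eq:tv}
\Big(\frac{\partial}{\partial\theta_j}E_\theta G\Big)^2=\Big(n\int\delta_jm\Big)^2\lesssim\varepsilon^2N_Jh^{2\beta+1+r}\le\varepsilon^2 .
\end{equation}
The total variation distance between two laws of the rank matrix is attained by a symmetric event, since these laws are exchangeable. For small $\varepsilon$, it is therefore at most $1/2$ for neighboring vertices of $\{0,1\}^M$.

Assouad's lemma \cite[Theorem 2.12]{Tsy} now states that every rank-based rule, possibly randomized, has an expected Hamming error of at least $M/4$ at some $\theta\in\{0,1\}^M$. By Lemma~\ref{lem:ranks}, every rule based on the raw data has an expected Hamming error of at least $M/8$, for some $\theta$ and some continuous margins. Given $\hat g$, apply this to the vertex $\hat\theta$ for which $p_{\hat\theta}$ is closest to $\hat g(|\cdot|^2)$ in $L^2(1\le|\xi|\le2)$. Since $\|\delta_j\|^2\asymp\varepsilon^2h^{2\beta+1}$, the risk of $\hat g$ on this set is at least $cMh^{2\beta+1}=ch^{2\beta}$. This proves both claims.
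\end{proof}

\subsection{When discordant pairs are rare}

In Example~\ref{ex:equi} with $n\sigma\ll1$, only about $n^2\sigma$ pairs of observations are discordant. This causes a further loss.

\begin{prop}\label{prop:sparse}
If $\beta\ge d-1$ and $n\sigma\le1$, then $\Rc_n(\Sigma_\sigma)\ge c\min\{1,(n^2\sigma)^{-2\beta/(2\beta+d)}\}$.
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sparse}]
Use the same family $p_\theta$, with $J=\{2,\dots,d\}$ and $M=\lceil(n^2\sigma)^{1/(2\beta+d)}\rceil$. It is enough to prove that
\begin{equation}\label{eq:goal}
\Big(\int\delta_jm\Big)^2\lesssim\varepsilon^2\sigma h^{2\beta+d}
\end{equation}
for every $\{0,1\}$-valued rank statistic. Indeed, this replaces \eqref{eq:tv}, and the rest of the argument is unchanged.

Write $\xi=(x,w)$, where $x=a_1\cdot\xi$ and $w\in a_1^\perp$. By Example~\ref{ex:equi}, $(v_l)_{l\in J}$ is a uniformly well-conditioned basis of $a_1^\perp$. Proposition~\ref{prop:hajek} gives $\int(\partial_Am)^2p\lesssim\sigma$ for all nonempty $A\subset J$. Let $\bar m(x)$ be the standard Gaussian average of $m(x,\cdot)$. By \eqref{eq:env} and the Gaussian Poincar\'e inequality in $w$,
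\begin{equation}\label{eq:poinc}
\int(m-\bar m)^2p\lesssim\int|\nabla_wm|^2p\lesssim\sigma .
\end{equation}
Thus \eqref{eq:dual} with $u=\chi(m-\bar m)$ proves \eqref{eq:goal} with $m-\bar m$ in place of $m$.

It remains to bound $\int\delta_j\bar m=\int\bar\delta\,\bar m\,dx$, where $\bar\delta(x)=\int\delta_j(x,w)\,dw$. The Fourier transform of $\bar\delta$ is the restriction of $\Fc\delta_j$ to a line, so \eqref{eq:fdelta} gives $\|\bar\delta\|^2\lesssim\varepsilon^2h^{2\beta+d}$. Set $b(x)=f(x)^{-1}\int_{-\infty}^x\bar\delta$. This function is smooth and supported in $[-2,2]$, and $\|b\|+\|b'\|\lesssim\|\bar\delta\|$.

For small $t$, the map $X_l\mapsto X_l+tb(X_l)$, applied to all components, preserves ranks. In terms of $\xi$, its velocity is $b(x)a_1+W(\xi)$, where
\[
W=\sum_{l\ge2}\tau_l^{-1}\{b(X_l)-\rho\,b(X_1)\}\,v_l\in a_1^\perp .
\]
Differentiating $EG$ at $t=0$ gives $\int m\,\{\partial_x(pb)+\operatorname{div}_w(pW)\}=0$. Since $\bar\delta=(fb)'$, it follows that
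\begin{equation}\label{eq:split}
\int\bar\delta\,\bar m\,dx=\int\partial_x(pb)\,\bar m=\int\partial_x(pb)\,(\bar m-m)+\int p\,W\cdot\nabla_wm .
\end{equation}
By \eqref{eq:env}, $\int\{\partial_x(pb)\}^2/p\lesssim\|\bar\delta\|^2$. Let $a(s)$ be the unit-speed arc of the sphere from $a_1$ to $a_l$. Its length is $\arccos\rho\lesssim\sigma$, and
\[
b(X_l)-b(X_1)=\int b'(a(s)\cdot\xi)\,\{a'(s)\cdot\xi\}\,ds .
\]
As $a'(s)\perp a(s)$ and $p\lesssim\gamma$, the integrand has $L^2(p)$ norm $O(\|b'\|)$. Hence $\int|W|^2p\lesssim\|\bar\delta\|^2$. By \eqref{eq:poinc}, the square of \eqref{eq:split} is $O(\sigma\|\bar\delta\|^2)$. This proves \eqref{eq:goal}.
\end{proof}

\section{Inference of density generators under equicorrelation}\label{sec:upper}

We now show that the bounds of Section~\ref{sec:lower} have the right order for the matrices $\Sigma_\sigma$. Throughout this section, $r=d-1$, $k=n\sigma$, and
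\[
N=nk^{r/2}\quad\text{if }k\ge1,\qquad N=nk\quad\text{if }k\le1 .
\]

\begin{thm}\label{thm:rate}
Let $\beta\ge d-1$ and $0<\sigma\le n^{-(2\beta-1)/(2\beta+1)}$. Then
\[
\Rc_n(\Sigma_\sigma)\asymp\min\big\{1,N^{-2\beta/(2\beta+d)}\big\}.
\]
The upper bound holds for all $\beta\ge1$, in the same range of $\sigma$. It is attained by a rank-based estimator that uses $\sigma$, $\beta$ and $L$.
\end{thm}

At the upper end of this range, the rate is the benchmark $n^{-2\beta/(2\beta+1)}$. At $\sigma=1/n$ it is $n^{-2\beta/(2\beta+d)}$. Under the assumptions of the theorem, uniformly consistent estimation is possible if and only if $n^4(1-\rho)\to\infty$.

\begin{example}
Take $d=3$, $\beta=2$ and $\sigma=n^{-a}$. The minimax risk is of order $n^{-4(2-a)/7}$ for $3/5\le a\le2$. It goes from $n^{-4/5}$ at $a=3/5$ to a constant at $a=2$.
\end{example}

The lower bound follows from Theorem~\ref{thm:lower}, Example~\ref{ex:equi} and Proposition~\ref{prop:sparse}. For the upper bound, we may assume that $N\ge1$ and that $n$ is large, because $\Gc$ is bounded. Then $\sigma\le n^{-1/3}$ is small. Comparisons between observations within a coordinate are the same as those between the latent vectors $X_i$, so we describe the estimator in terms of the latter.

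The estimator has two stages, which use disjoint halves of the data. Each stage has an \emph{evaluation sample} of size $\nu=\lfloor n/4\rfloor$ and an independent \emph{reference sample} $\mathcal P$, whose size is Poisson with mean $\mu=\nu/2$. This size exceeds $\nu$ with probability at most $e^{-cn}$. All our estimates lie in $\Gc$, so events of probability $O(e^{-cn})$ may be ignored, and we treat $\mathcal P$ as a Poisson process. The randomization can be removed at the end by averaging, since the loss is convex.

In an evaluation sample, let $\Xc$ be the $\sigma$-field generated by the first coordinates. For $u\in(0,1]$, let $i(u)$ be the index whose first coordinate has rank $\lceil\nu u\rceil$. Put $I=[\Phi(-2),\Phi(2)]$, and note that $F=\Phi$ outside $(-2,2)$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
\begin{equation}\label{eq:dkw}
E\sup_u|F(X_{i(u),1})-u|^2\lesssim1/n .
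\end{equation}
The same inequality shows that $|X_{i(u),1}|\le4$ for all $u\in I$, outside an event in $\Xc$ of probability $O(e^{-cn})$. We work outside this event.

\subsection{A pilot estimator based on discordant pairs}

Let $(x,z)$ be the first two coordinates of $\xi$, and let $p_2(x,z)=g_2(x^2+z^2)$ be their density. Define
\[
S(t)=\int_t^\infty g_2,\qquad\eta(x)=\frac1{f(x)}\int(g_2S)(x^2+z^2)\,dz,\qquad\zeta=\eta\circ F^{-1}.
\]
We will see that $\zeta(u)$ measures how often an observation at quantile level $u$ is discordant with another one. Let $\zeta_0$ be this function for $p=\gamma$. A tilde marks the objects attached to a second generator $\tilde g$.

\begin{lem}\label{lem:zeta}
For $g\in\Gc$, the function $\zeta-\zeta_0$ vanishes outside $I$ and has norm $O(1)$ in $H^{\beta+r/2}(\R)$. The Lipschitz constant of $\zeta$ on $[\Phi(-4),\Phi(4)]$ is $O(1)$. For $g,\tilde g\in\Gc$,
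\[
\|f-\tilde f\|\lesssim\|\zeta-\tilde\zeta\|_{L^2(I)} .
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:zeta}]
The statements about the support and the Lipschitz constant follow from Condition~\ref{cond} and \eqref{eq:env}.

Let $s=\beta+r/2$. A radial function and its marginals have the same Fourier profile. So each integration over one variable gains half a Sobolev derivative, and $p_2$ is Gaussian up to a compactly supported term of bounded $H^{s-1/2}(\R^2)$ norm. The same holds for $y\mapsto S(|y|^2)$, whose gradient is $-2y\,p_2(y)$. Since $H^{s-1/2}\cap L^\infty$ is an algebra, it also holds for their product. Integrating once more, $f$ and $\eta f$ are bounded in $H^s(-3,3)$. As $s>1/2$ and $f\ge c$ there, multiplication by $1/f$ is bounded on $H^t(-3,3)$ for $0\le t\le s$. (See \cite{RS} for these two multiplication rules.) Finally, $\zeta^{(j)}=\{(f^{-1}\partial_x)^j\eta\}\circ F^{-1}$, and a bi-Lipschitz change of variable preserves $H^t$ for $0\le t\le1$. Taking $j\le\lfloor s\rfloor$ gives the Sobolev bound.

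For the last claim, let $\Ac u(t)=\int_t^\infty u(t')(t'-t)^{-1/2}dt'$ be the Abel transform. Then $\Ac^2u(t)=\pi\int_t^\infty u$, and
\[
f(x)=\Ac g_2(x^2),\qquad(\eta f)(x)=\Ac(g_2S)(x^2).
\]
Put $D=g_2-\tilde g_2$ and $Q=S-\tilde S=\pi^{-1}\Ac(\Ac D)$. Both vanish on $[4,\infty)$. Fix $x\in[0,2]$ and set $Z(x)=\int_x^2|f-\tilde f|$. Then
\[
\Ac|Q|(x^2)\le\int_{x^2}^4|\Ac D|\le4Z(x).
\]
We have $g_2S-\tilde g_2\tilde S=DS+\tilde g_2Q$ and $D=-Q'$. An integration by parts gives
\[
\Ac(DS)(x^2)-S(x^2)\,\Ac D(x^2)=\int_{x^2}^4Q(t)\,\frac{d}{dt}\Big\{\frac{S(t)-S(x^2)}{\sqrt{t-x^2}}\Big\}dt .
\]
The derivative is $O((t-x^2)^{-1/2})$, because $g_2$ is bounded. Consequently,
\[
(\eta f-\tilde\eta\tilde f)(x)=S(x^2)(f-\tilde f)(x)+O(Z(x)).
\]
On the other hand, $\eta f-\tilde\eta\tilde f=\eta(f-\tilde f)+\tilde f(\eta-\tilde\eta)$. Since $|F-\tilde F|(x)\le Z(x)$, we have $|\eta-\tilde\eta|(x)\le|\zeta-\tilde\zeta|(\tilde F(x))+CZ(x)$. Moreover,
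\[
S(x^2)-\eta(x)=E\{S(x^2)-S(x^2+z^2)\mid x\}\ge c
\]
by \eqref{eq:env}. Comparing the two expressions, we obtain
\[
|f-\tilde f|(x)\lesssim|\zeta-\tilde\zeta|(\tilde F(x))+\int_x^2|f-\tilde f| .
\]
Gronwall's inequality concludes the proof, as $f-\tilde f$ is even and vanishes outside $[-2,2]$.
\end{proof}

\begin{prop}\label{prop:pilot}
Let $N_0=n\min(1,k)$ and $h_0=N_0^{-1/(2\beta+d)}$. Under the standing assumptions of this section, there is a rank-based estimator $\tilde g\in\Gc$ such that, uniformly over $g\in\Gc$,
\[
E\|\tilde f-f\|^2\lesssim(N_0h_0)^{-1}+\sigma^2 .
\]
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:pilot}]
After a rotation of $\xi$, the first two components of $X$ are $x$ and $\rho(x+\sigma'z)$, where $\sigma'=\sqrt{1-\rho^2}/\rho\asymp\sigma$. A point $(x',z')$ is discordant with $(x,z)$ if and only if $x'-x$ lies between $0$ and $\sigma'(z-z')$. Given $(x,z)$, this event has probability $O(\sigma(1+|z|))$. More precisely, by \eqref{eq:env}, its probability is
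\[
\sigma'\int|z-z'|\,p_2(x,z')\,dz'+O\big(\sigma^2(1+z^2)\big).
\]
Averaging over signs replaces $|z-z'|$ by $\max(|z|,|z'|)$. Hence
\[
\iint|z-z'|\,p_2(x,z)\,p_2(x,z')\,dz\,dz'=2(\eta f)(x).
\]
Let $Y_i$ be the number of points of $\mathcal P$ that are discordant with the $i$-th evaluation point in these two components, divided by $2\mu\sigma'$. We have shown that
\begin{equation}\label{eq:meanY}
E(Y_i\mid\Xc)=\zeta(F(X_{i,1}))+O(\sigma).
\end{equation}

Next, for $\Xc$-measurable weights with $|c_i|\le1/\nu$,
\begin{equation}\label{eq:varY}
E\Var\Big(\sum_ic_iY_i\Bigm|\Xc\Big)\lesssim\frac1n+\frac1{n^2\sigma}\lesssim\frac1{N_0}.
\end{equation}
Indeed, given the whole evaluation sample, the sum is a Poisson integral. Its expected variance is at most $C(n^3\sigma^2)^{-1}\sum_{i,j}\pi_{ij}$, where $\pi_{ij}$ is the probability that a new point is discordant with both $i$ and $j$. We have $\pi_{ii}\lesssim\sigma$, and $\pi_{ij}\lesssim\sigma^2$ for $i\ne j$. The conditional means $E(Y_i\mid X_i)$ are independent given $\Xc$ and have bounded second moments, so they contribute $O(1/n)$.

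Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto the frequencies in $[-1/h_0,1/h_0]$, and set
\[
\hat\zeta=\zeta_0+\Pi\big[(Y_{i(\cdot)}-\zeta_0)\one_I\big].
\]
Applying \eqref{eq:varY} at each frequency bounds the stochastic error. The bias is bounded by \eqref{eq:dkw}, \eqref{eq:meanY} and Lemma~\ref{lem:zeta}. Altogether,
\[
E\|\hat\zeta-\zeta\|^2_{L^2(I)}\lesssim(N_0h_0)^{-1}+n^{-1}+\sigma^2+h_0^{2\beta+r}\lesssim(N_0h_0)^{-1}+\sigma^2 .
\]
Choose $\tilde g\in\Gc$ minimizing $\|\tilde\zeta-\hat\zeta\|_{L^2(I)}$ to within $1/n$; by separability, this can be done measurably. Then apply Lemma~\ref{lem:zeta}.
\end{proof}

\subsection{Unbiased estimation of the visible frequencies}

Assume now that $k>1$, and use the second half of the data. For a point $X$, define
\[
\Delta(X)=\big(\{F(X_l)-F(X_1)\}/\sigma\big)_{l=2,\dots,d}\in\R^r .
\]
Let $q^\sigma_x$ be the density of $\Delta(X)$ given that its first component equals $x$. For $\omega=(\omega_2,\dots,\omega_d)$, put
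\[
Y(X,\omega)=\prod_{V\in\mathcal P}\Big\{1+\frac i{\mu\sigma}\sum_{l\ge2}\omega_l\,\iota_l(X,V)\Big\},\qquad
\iota_l(X,V)=\one(V_l\le X_l)-\one(V_1\le X_1).
\]
This is a function of ranks. The identity $E\prod_{V\in\mathcal P}\{1+a(V)\}=\exp\{\mu Ea(V)\}$ shows that
\[
E\{Y(X,\omega)\mid X\}=e^{i\omega\cdot\Delta(X)} .
\]
Such products are known in simulation as Poisson estimators \cite{BPRF}.

Fix a constant $C_0$. We call $\psi(t)=\int e^{i\omega\cdot t}e(\omega)\,d\omega$ \emph{band-limited} if $e$ is square integrable and supported in $\{|\omega|\le C_0\sqrt k\}$. In that case $\psi^\star(X)=\int Y(X,\omega)e(\omega)\,d\omega$ is unbiased for $\psi(\Delta(X))$. The next result says that averages of such estimates have the same order of variance as if $\Delta$ were observed, although they all share one reference sample.

\begin{prop}\label{prop:var}
Let $\psi_1,\dots,\psi_\nu$ be $\Xc$-measurable band-limited functions, with $\|\psi_i\|\le1$ and with $\psi_i=0$ when $|X_{i,1}|>4$. Then, with a constant that also depends on $C_0$,
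\[
E\Var\Big(\frac1\nu\sum_i\psi_i^\star(X_i)\Bigm|\Xc\Big)\lesssim\frac1n .
\]
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:var}]
Describe a point $X$ by $u=F(X_1)$ and $t=\Delta(X)$. For a reference point $V$, put $z_l=\{F(V_l)-u\}/\sigma$. This variable has a density bounded by $\sigma$, and
\[
\iota_l=\one(z_l\le t_l)-\one(z_l\le\Delta_l(V)).
\]
Introduce the weight $W_u(V)=(1+|F(V_1)-u|/\sigma)^4=(1+|z_l-\Delta_l(V)|)^4$. By Lemma~\ref{lem:q}(b), $\Delta_l(V)$ has uniformly sub-Gaussian tails given $z_l$. Hence, for fixed $(u,t)$,
\begin{equation}\label{eq:iota}
E|\iota_l|\lesssim\sigma(1+|t|),\qquad E(W_u|\iota_l|)\lesssim\sigma(1+|t|)^5,\qquad E(W_u\mid z_l)\lesssim(1+|z_l|)^4 .
\end{equation}

Apply the product identity to $Y(X,\omega)\overline{Y(X',\omega')}$ and expand the exponential. For fixed points $X,X'$ and band-limited $\psi,\psi'$, this gives
\begin{equation}\label{eq:chaos}
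\Cov\{\psi^\star(X),\psi'^\star(X')\}=\sum_{j\ge1}\frac{\mu^j}{j!}E\big(H_j\overline{H_j'}\big),\qquad
H_j=\frac1{(\mu\sigma)^j}\sum_{l_1,\dots,l_j}\partial_{l_1}\cdots\partial_{l_j}\psi(t)\prod_{s=1}^j\iota_{l_s}(X,V^s).
\end{equation}
Here $V^1,V^2,\dots$ are independent reference points, $\partial_l=\partial/\partial t_l$, and $H_j'$ is built in the same way from $(X',\psi')$. We will use $\mu\sigma\asymp k$ and the bounds
\begin{equation}\label{eq:bern}
\|\partial_{l_1}\cdots\partial_{l_j}\psi\|^2\le(Ck)^j\|\psi\|^2,\qquad\sup_t\,(1+|t|)^{j+4}e^{-c|t|^2}\le C^{j+1}\sqrt{j!}\,.
\end{equation}
Write $q$ for the conditional density of $t$ given $u$. By Lemma~\ref{lem:q}(a), $q+|\nabla q|\lesssim e^{-c|t|^2}$.

For the diagonal terms, take $X=X'$ in \eqref{eq:chaos} and integrate against $q$. By \eqref{eq:iota} and \eqref{eq:bern},
\begin{equation}\label{eq:diag}
E\{|\psi_i^\star(X_i)|^2\mid\Xc\}\lesssim\sum_{j\ge0}C^j/\sqrt{j!}\lesssim1 .
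\end{equation}

For $i\ne i'$, the variables $\Delta(X_i)$ and $\Delta(X_{i'})$ are independent given $\Xc$. So the conditional covariance is given by \eqref{eq:chaos}, with each $H_j$ replaced by $K_j=\int H_j\,q(t)\,dt$. Consider one term of $K_j$. Put $l=l_1$ and $\varphi=\partial_{l_2}\cdots\partial_{l_j}\psi$, and integrate by parts in $t_l$. As a function of $t_l$, the factor $\iota_{l_s}(X,V^s)$ is constant if $l_s\ne l$. Otherwise it has a single unit jump, at $z_l(V^s)$. Thus, almost surely,
\[
\Big|\int q\,\partial_l\varphi\prod_s\iota_{l_s}\,dt\Big|\lesssim\int|\varphi|\,e^{-c|t|^2}\prod_s|\iota_{l_s}|\,dt
+\sum_{s:\,l_s=l}\ \int_{\{t_l=z_l(V^s)\}}|\varphi|\,e^{-c|t|^2}\prod_{s'\ne s}|\iota_{l_{s'}}| ,
\]
where the last integrals are over the other coordinates of $t$. Square each integral by the Cauchy--Schwarz inequality with weight $e^{-c|t|^2}$. Then multiply by $W_u(V^1)$ and take expectations. Each factor $|\iota|$ contributes a factor $\sigma$ by \eqref{eq:iota}. In a jump term, the remaining factor $\sigma$ comes from the density of $z_l(V^s)$. So each of the at most $j+1$ integrals contributes no more than
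\[
(C\sigma)^j\int|\varphi|^2(1+|t|)^{j+4}e^{-c|t|^2}dt\le(C'\sigma)^j\sqrt{j!}\;k^{j-1}.
\]
Summing over $l_1,\dots,l_j$ and over $j$, we get
\[
\sum_{j\ge1}\frac{\mu^j}{j!}E\{W_u(V^1)|K_j|^2\}\lesssim\frac1k .
\]
Since $W_uW_{u'}\ge(1+|u-u'|/\sigma)^4$, the Cauchy--Schwarz inequality gives
\[
\big|\Cov\{\psi_i^\star(X_i),\psi_{i'}^\star(X_{i'})\mid\Xc\}\big|\lesssim k^{-1}\big\{1+|F(X_{i,1})-F(X_{i',1})|/\sigma\big\}^{-2}.
\]
The right-hand side has expectation $O(\sigma/k)=O(1/n)$. Together with \eqref{eq:diag}, this proves the result.
\end{proof}

\subsection{The final estimator}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
Only the upper bound remains. Set $h=N^{-1/(2\beta+d)}$.

Suppose first that $k\le1$, so that $N=N_0$ and $h=h_0$. The Fourier transform of $\tilde p-p$ at $\omega$ equals that of $\tilde f-f$ at $|\omega|$. Splitting at $|\omega|=1/h$ gives
\[
\|\tilde p-p\|^2\lesssim h^{-r}\|\tilde f-f\|^2+h^{2\beta}.
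\]
Since $\sigma^2\le1/n\le(Nh)^{-1}=h^{2\beta+r}$, Proposition~\ref{prop:pilot} shows that $\tilde g$ has risk $O(h^{2\beta})$.

Now suppose that $k>1$. The assumption on $\sigma$ means that $k\le n^{2/(2\beta+1)}$, or equivalently that $h\sqrt k\le1$. It follows that $k^2h\le k^{3/2}\le n$, that is, $\sigma^2\le(nh)^{-1}$. Since $h\le h_0$, Proposition~\ref{prop:pilot} gives
\begin{equation}\label{eq:small}
E\|\tilde f-f\|^2+\sigma^2+n^{-1}\lesssim(nh)^{-1}.
\end{equation}

Write $\xi=(x,w)\in\R\times\R^r$ and $\check p(x,\lambda)=\int e^{i\lambda\cdot w}p(x,w)\,dw$. Let $\Gamma=(I_r+\one\one^\top)^{1/2}$. For $|x|\le2$, our raw estimate of $\check p(x,\lambda)$ is
\[
Z(x,\lambda)=\tilde f(x)\,Y\big(X_{i(\tilde F(x))},\ \Gamma^{-1}\lambda/\tilde f(x)\big).
\]
We average it over the visible part of each sphere in Fourier space. For $0<s\le1/h$, let $B_s$ be the ball of $\R^r$ with center zero and radius $T_s=\min(\sqrt k,s/2)$, and define
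\[
\Mc_sZ=\frac1{\operatorname{vol}B_s}\int_{B_s}\int_{-2}^2e^{ix\sqrt{s^2-|\lambda|^2}}\,Z(x,\lambda)\,dx\,d\lambda .
\]
Since $p-\gamma$ is radial and vanishes for $|x|>2$, we have $\Mc_{|\omega|}(\check p-\check\gamma)=\Fc(p-\gamma)(\omega)$. Define $\hat p$ by
\[
\Fc(\hat p-\gamma)(\omega)=\Mc_{|\omega|}(Z-\check\gamma)\,\one(|\omega|\le1/h).
\]
The final estimator is the $L^2$ projection of the real part of $\hat p$ onto the closed convex set $\Gc$. Its loss is at most
\begin{equation}\label{eq:loss}
\|\hat p-p\|^2\lesssim\int_0^{1/h}|\Mc_s(Z-\check p)|^2s^r\,ds+h^{2\beta}.
\end{equation}
Let $\bar Z$ be the conditional mean of $Z$ given $\Xc$ and the pilot. Note that $s/T_s\le2/(h\sqrt k)$ for $s\le1/h$.

\emph{Variance.} The functions
\[
\psi_x(t)=\frac1{\operatorname{vol}B_s}\int_{B_s}e^{ix\sqrt{s^2-|\lambda|^2}}\,e^{it\cdot\Gamma^{-1}\lambda/\tilde f(x)}\,d\lambda
\]
are band-limited with $C_0\lesssim1$, and $\|\psi_x\|^2\lesssim T_s^{-r}$. We have $\Mc_sZ=\nu^{-1}\sum_i\psi_i^\star(X_i)$, where $\psi_i$ is the integral of $\nu\psi_x\tilde f(x)$ over $\{|x|\le2:\ i(\tilde F(x))=i\}$. This set has mass at most $1/\nu$ under $\tilde f$, so $\|\psi_i\|^2\lesssim T_s^{-r}$. Applying Proposition~\ref{prop:var} conditionally on the pilot, we obtain
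\begin{equation}\label{eq:V}
E\int_0^{1/h}|\Mc_s(Z-\bar Z)|^2s^r\,ds\lesssim\frac1n\int_0^{1/h}\Big(\frac s{T_s}\Big)^rds\lesssim\frac{(h\sqrt k)^{-r}}{nh}.
\end{equation}

\emph{Bias.} Let $x'$ be the first coordinate of $X_{i(\tilde F(x))}$. Then $\bar Z(x,\cdot)$ and $\check p(x,\cdot)$ are the Fourier transforms in $w$ of
\[
\det\Gamma\cdot\tilde f(x)^d\,q_{x'}^\sigma\big(\tilde f(x)\Gamma w\big)\qquad\text{and}\qquad\det\Gamma\cdot f(x)^d\,q_x^0\big(f(x)\Gamma w\big),
\]
where $q^0_x$ is the conditional density of $f(x)\Gamma w$ given $x$. By Lemma~\ref{lem:q}(a) and the Plancherel identity,
\[
\int_{\R^r}|\bar Z-\check p|^2(x,\lambda)\,d\lambda\lesssim|\tilde f(x)-f(x)|^2+|x'-x|^2+\sigma^2 .
\]
Moreover $|x'-x|\lesssim|F(x')-\tilde F(x)|+\|\tilde f-f\|$. By \eqref{eq:dkw} and \eqref{eq:small}, the integral of the last display over $|x|\le2$ has expectation $O((nh)^{-1})$. Now apply Jensen's inequality to the average over $B_s$, substitute $\omega_1=\sqrt{s^2-|\lambda|^2}$, for which $ds\le d\omega_1$, and use the Plancherel identity in $x$. This gives
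\begin{equation}\label{eq:B}
E\int_0^{1/h}|\Mc_s(\bar Z-\check p)|^2s^r\,ds\lesssim(h\sqrt k)^{-r}\,E\int_{-2}^2\int_{\R^r}|\bar Z-\check p|^2\lesssim\frac{(h\sqrt k)^{-r}}{nh}.
\end{equation}
The right-hand sides of \eqref{eq:V} and \eqref{eq:B} equal $(Nh^d)^{-1}=h^{2\beta}$. By \eqref{eq:loss}, the risk is $O(h^{2\beta})$.
\end{proof}

\section{Conclusion}

With unknown margins, no estimator of a meta-elliptical copula generator attains the univariate rate uniformly over correlation matrices, even if the matrix is known. The obstruction comes from the limited resolution of ranks, and it is already present for smooth, compactly supported perturbations of the Gaussian generator.

Our matching upper bound is restricted to equicorrelation matrices with $\sigma\le n^{-(2\beta-1)/(2\beta+1)}$, and it uses the value of $\sigma$ and the Gaussian tail of the generator. We do not know whether Theorem~\ref{thm:lower} is sharp for linear relations that involve three or more components, as in the first example. It also remains open whether the restriction $|J|\le\beta$ can be removed.

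\appendix

\section{Reduction to ranks}

The next lemma adapts a Ramsey argument for order-invariant decision rules, in the spirit of \cite{MSM}.

\begin{lem}\label{lem:ranks}
Let $(C_\theta)_{\theta\in\Theta}$ be a finite family of absolutely continuous copulas, let $\hat\theta:(\R^d)^n\to\Theta$ be measurable, and let $\epsilon>0$. There exist continuous margins and a randomized rank-based rule $\tilde\theta$ with the following property. For every $\theta$, under an $n$-sample with copula $C_\theta$ and these margins, the laws of $\hat\theta$ and $\tilde\theta$ are within $\epsilon$ in total variation.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ranks}]
Let $C_\theta^K$ be obtained by averaging the density of $C_\theta$ over the grid cubes of side $1/K$. These averages converge in $L^1$. Choose $K$ so that $dn^2/K\le\epsilon/4$ and so that, for all $\theta$, the $n$-samples from $C_\theta$ and $C_\theta^K$ are within $\epsilon/4$ in total variation.

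Let $Z$ be a set of $nd$ integers, cut into $d$ consecutive blocks of size $n$, and let $R$ be a rank matrix. Form a data set whose entry $(i,l)$ is the $R_{il}$-th element of block $l$, minus an independent uniform variable on $(0,1)$. Let $Q(Z,R)$ be the law of $\hat\theta$ on this data set. Color the sets $Z$ with finitely many colors, in such a way that two sets of the same color give laws within $\epsilon/4$ for every $R$. By Ramsey's theorem, there is a set of $dK$ integers all of whose $nd$-subsets have the same color. Let $Z_0$ be one of these subsets, and let $\tilde\theta$ be drawn from $Q(Z_0,R)$, where $R$ is the observed rank matrix.

Cut the $dK$ integers into consecutive blocks $z_{l,1}<\dots<z_{l,K}$, $l=1,\dots,d$. Take as the $l$-th quantile function
\[
u\mapsto z_{l,\lceil Ku\rceil}-(\lceil Ku\rceil-Ku).
\]
It is strictly increasing, so the margin is continuous. For a sample $(U_{il})$ from $C_\theta^K$, the variables $\lceil KU_{il}\rceil-KU_{il}$ are independent, uniform, and independent of the cell indices $\lceil KU_{il}\rceil$. With probability at least $1-dn^2/K$, no cell index is repeated within a column. In that case, given the cell indices, $\hat\theta$ has law $Q(Z,R)$ for some $Z$ of the same color as $Z_0$. So the two rules are within $\epsilon/2$ under $C^K_\theta$, and within $\epsilon$ under $C_\theta$.
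\end{proof}

\section{The copula near its diagonal}

For the matrix $\Sigma_\sigma$, a rotation of $\xi=(x,w)$ allows us to write
\[
X_1=x,\qquad(X_l)_{l\ge2}=x\one+\sigma y,\qquad y=\Gamma_\sigma w-\sigma x\one,\qquad\Gamma_\sigma=\{I_r+(1-\sigma^2)\one\one^\top\}^{1/2}.
\]
Then $\Delta_l=\int_0^{y_l}f(x+\sigma z)\,dz$. This formula also makes sense at $\sigma=0$, where it reads $\Delta=f(x)\Gamma w$. Thus $q_x^\sigma$ and $q_x^0$ belong to one family.

\begin{lem}\label{lem:q}
There is a constant $\sigma_0>0$ such that the following hold, uniformly over $g\in\Gc$.
\begin{itemize}
\item[(a)] The map $(\sigma,x,t)\mapsto q_x^\sigma(t)$ is Lipschitz on $[0,\sigma_0]\times[-4,4]\times\R^r$. This map and its local Lipschitz constant are bounded by $Ce^{-c|t|^2}$.
\item[(b)] For $0<\sigma\le\sigma_0$, $l\ge2$ and $t>0$, we have $P(|\Delta_l|>t\mid X_l)\le Ce^{-ct^2}$.
\end{itemize}
\end{lem}

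\begin{proof}[\bf Proof of Lemma~\ref{lem:q}]
(a) The density vanishes outside the range of $\Delta$. At $t=\Delta$, it equals
\[
q_x^\sigma(t)=\frac{p(x,w)}{f(x)\,\det\Gamma_\sigma\,\prod_lf(x+\sigma y_l)} .
\]
By \eqref{eq:env}, $f$ is Lipschitz and $1/f(x+\sigma y_l)\lesssim e^{\sigma^2y_l^2}$. At fixed $y$, the Lipschitz constants of $\Delta_l$ in $\sigma$ and in $x$ are $O(y_l^2)$ and $O(|y_l|)$. Hence $y$, seen as a function of $(\sigma,x,t)$, has local Lipschitz constant $O((1+|y|^2)e^{\sigma^2|y|^2})$. The numerator $p(x,w)$ and its gradient are $O(e^{-c|y|^2})$, which absorbs all these factors if $\sigma_0$ is small. So $q$ and its local Lipschitz constant are $O(e^{-c'|y|^2})$, and $|t|\lesssim|y|$. Near the boundary of the range, $|y|\to\infty$ and $q\to0$. The extension by zero therefore satisfies the same bounds.

(b) Given $X_l=a$, we can write $X_1=\rho a+\sqrt{1-\rho^2}\,z$, where $z$ has a conditional density $O(\phi(z))$ by \eqref{eq:env}. Moreover $|F(a)-F(\rho a)|\lesssim\sigma^2|a|\phi(\rho a)\lesssim\sigma^2$. Hence $|\Delta_l|\lesssim1+|z|$.
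\end{proof}

\end{document}
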